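\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\n}{\mathbf n}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Rea}{\operatorname{Re}}

\begin{document}
\title{The queueing/inventory and bankruptcy models with a general level-dependent rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an $M/G/1$ queue whose server produces inventory when there is no work, an inventory of size $x$ being cleared at rate $\omega(x)$, and the Cram\'er--Lundberg model in which a company with deficit $x$ goes bankrupt at rate $\omega(x)$. Boxma, Essifi and Janssen solved both models for constant $\omega$, and the queue for linear $\omega$ and exponential service requirements. We allow any service distribution with load $\rho<1$. For every locally bounded $\omega$, both models reduce to a single function $h$, which is determined by a contraction. Our main result is that, for every nondecreasing $\omega$,
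\[
1-\rho\le h(x)\exp\Big(\int_0^x\delta(\omega(y))\,dy\Big)\le 1,\qquad x\ge0,
\]
where $\delta$ is the inverse of the Laplace exponent of the input. For concave $\omega$ the lower bound improves to $\sqrt{1-\rho}$, and both constants are best possible. We prove sharp versions of these bounds for spectrally one-sided L\'evy input. In the $M/G/1$ case we also find the asymptotics of $h$, up to a constant factor, for rates with finitely many monotone pieces, and a closed form for increasing fractional-linear rates, including $\omega(x)=ax$. Finally, for nondecreasing $\omega$ we construct a queue that is dual to the bankruptcy model, which answers a question of the same authors.

\smallskip\noindent
Keywords: $M/G/1$ queue, inventory, bankruptcy probability, Omega model, excursions, Liouville--Green approximation, duality.

\smallskip\noindent
2020 Mathematics Subject Classification: 60K25, 60G51, 90B22, 91G05.
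\end{abstract}
\maketitle

\section{Introduction}

This paper concerns two models in which something happens at a rate that depends on how far a process has gone below zero. In the insurance risk model, a company stays in business when its surplus is negative, but goes bankrupt at rate $\omega(x)$ while its deficit is $x$. This notion of bankruptcy is due to Albrecher, Gerber and Shiu \cite{AGS}, and Albrecher and Lautscham \cite{AL} analysed it for exponential claims. In the queueing/inventory model, the server of an $M/G/1$ queue produces stock whenever there is no work. New requests are met from stock as far as possible, and the whole stock is cleared at rate $\omega(x)$ when its size is $x$. For exponential service requirements, several rate functions are treated in \cite{ABEK}.

Our starting point is the paper of Boxma, Essifi and Janssen \cite{BEJ}. For a constant rate $\omega$ and general jumps they solve both models. They find that the inventory density, and the survival probability from deficit $x$, are multiples of $e^{-\delta(\omega)x}$. Here $\delta(q)$ is the nonnegative root of $s-\lambda(1-\beta(s))=q$, with $\lambda$ the arrival rate and $\beta$ the transform of the jump size. For $\omega(x)=ax$ and rational $\beta$ they reduce the queue to a singular differential equation, which they solve for exponential service requirements. They also ask for a queueing/inventory model that is completely dual to the insurance model.

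Later work on general rates has dealt with L\'evy processes killed at a state-dependent rate. Li and Palmowski \cite{LP} solve exit problems in terms of Volterra equations, assuming in the one-sided upward problem that the rate is constant below some level. Vidmar \cite{Vid} treats that problem in greater generality, and Noba and P\'erez \cite{NP} allow killing by additive functionals. For a general rate, these papers characterize the relevant function implicitly. Kella and Mandjes \cite{KM} show that a different functional, in which the rate is evaluated along the running infimum, has the explicit transform
\begin{equation}\label{hhat}
\hat h(x):=\exp\Big(-\int_0^x\delta(\omega(y))\,dy\Big).
\end{equation}
They point out that functionals of the process itself are much harder. It is the latter that our two models require.

The main contributions of this paper are the following. We state them here for compound Poisson input with load $\rho<1$.
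\begin{enumerate}
\item[(i)] For every locally bounded $\omega$, we express the bankruptcy probability and the steady state of the queue in one function $h$, and we give a necessary and sufficient condition for the steady state to exist (Theorem~\ref{thm:exact}).
\item[(ii)] For every nondecreasing $\omega$, however irregular and however fast it grows, we prove that $(1-\rho)\hat h\le h\le\hat h$. For concave $\omega$ the constant is $\sqrt{1-\rho}$. Both constants are optimal for every jump distribution. For rates with finitely many monotone pieces, $h/\hat h$ has a finite positive limit (Theorem~\ref{thm:main} and Corollary~\ref{cor:mg1}).
\item[(iii)] For increasing fractional-linear $\omega$ and any jump distribution, we give $h$ as a single explicit integral (Theorem~\ref{thm:closed}). In particular, no algebraic hypothesis on $\beta$ is needed for $\omega(x)=ax$.
\item[(iv)] For every nondecreasing $\omega$, we construct a queue that is dual to the insurance model over every time horizon (Theorem~\ref{thm:dual}).
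\end{enumerate}
The principal result is (ii). It extends the constant-rate solution of \cite{BEJ} to all nondecreasing rates, with an error that is bounded uniformly in the level and in the rate. The inequality $h\le\hat h$ is immediate from \cite{KM}. To our knowledge, the lower bounds and the asymptotics are new. We do not obtain a closed form for $h$ when $\omega$ is arbitrary. Apart from (iii) and an iteration scheme in (i), we work with general spectrally one-sided L\'evy input.

The paper is organized as follows. Section~\ref{sec:model} describes the models, and Section~\ref{sec:eq} derives the equations that link them. Section~\ref{sec:mono} contains the bounds and the asymptotics. Fractional-linear rates are treated in Section~\ref{sec:frac}, and duality in Section~\ref{sec:dual}. The appendix determines a prefactor in the asymptotics that matters only for input of unbounded variation.

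\section{Model description}\label{sec:model}

Both models are driven by a non-deterministic L\'evy process $Y$ without negative jumps, with $Y_0=0$ and
\[
\E e^{-sY_t}=e^{t\psi(s)}\quad(\Rea s\ge0),\qquad m:=\psi'(0+)=-\E Y_1>0 .
\]
The function $\psi$ is increasing and strictly convex on $[0,\infty)$, and $\delta$ denotes its inverse. Thus $\delta'$ decreases from $1/m$ to a limit $\delta'(\infty)\ge0$.

We speak of the \emph{$M/G/1$ case} when $Y_t=\sum_{i\le N_t}B_i-t$, where $N$ is a Poisson process with rate $\lambda$ and the $B_i$ are i.i.d.\ copies of a positive random variable $B$ with Laplace--Stieltjes transform $\beta$. Then
\[
\psi(s)=s-\lambda(1-\beta(s)),\qquad \rho=\lambda\E B<1,\qquad m=1-\rho,\qquad \delta'(\infty)=1 .
\]
The service speed and the premium rate are normalized to one by the choice of the time unit.

The rate $\omega:[0,\infty)\to[0,\infty)$ is measurable and locally bounded, and we put $\omega(x)=0$ for $x<0$.

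\subsection{Queueing/inventory model}
The level of the system is the workload when it is positive, and minus the inventory when it is negative. It has the increments of $Y$, except that it jumps from $-x$ to $0$ at rate $\omega(x)$. If a steady state exists, $V$ denotes the steady-state level and $v$ its density. For $x>0$, the workload and inventory densities are $v_+(x)=v(x)$ and $v_-(x)=v(-x)$.

\subsection{Insurance risk model}
With initial capital $x\in\mathbb R$, the surplus is $C_t=x-Y_t$, and we write $\PP_x$ and $\E_x$ for its law and expectation. Bankruptcy occurs at rate $\omega(-C_t)$, at a time $\tau$. Its probability is
\[
u(x)=\PP_x(\tau<\infty)=1-\E_x\exp\Big(-\int_0^\infty\omega(-C_t)\,dt\Big).
\]
As in \cite{BEJ}, for $x\ge0$ we write $u_+(x)=u(x)$, and $u_-(x)=1-u(-x)$ for the survival probability from deficit $x$.

\subsection{Facts about the input process}
We use the following standard results; see \cite[Chapters IV and VII]{Ber} and \cite[Chapters 6 and 8]{Kyp}.

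\smallskip
(F1) The supremum $M=\sup_{t\geq 0}Y_t$ is finite, with $\E e^{-sM}=ms/\psi(s)$. For measurable $f\ge0$,
\[
\E\int_0^\infty f(Y_t)\,dt=\frac1m\int_{\mathbb R}f(w)\,\PP(M>w)\,dw .
\]
Note that $\PP(M>x)$ is the classical ruin probability.

\smallskip
(F2) The time $\sigma_x$ at which $Y$ first passes below $-x$ satisfies $\E e^{-q\sigma_x}=e^{-\delta(q)x}$. While the running infimum drops by $dy$, the process spends time $\delta'(\infty)\,dy$ at the infimum. The excursions above the infimum, indexed by the depth of the infimum, form a Poisson point process with intensity $dy\times\n$. Under $\n$, an excursion $\gamma=(\gamma_t)_{0\le t<T}$ has the transitions of $Y$ killed on reaching $0$, and
\begin{equation}\label{delta}
\delta(q)=\delta'(\infty)\,q+\n(1-e^{-qT}).
\end{equation}
In the $M/G/1$ case, $\n$ is $\lambda$ times the law of the workload during a busy period.

\smallskip
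(F3) For $p\ge0$, the function $\psi(\delta(p)+s)-p$ is the exponent of another process of the same type, the Esscher transform of $Y$. For that process, $m$, $\delta(r)$ and $\n$ become $1/\delta'(p)$, $\delta(p+r)-\delta(p)$ and $e^{-pT}\n$.

\smallskip
For an excursion $\gamma$, we denote its height by $H$ and the time it spends above $z$ by $T_z$. Time averages are written $\av{f(\gamma)}=T^{-1}\int_0^Tf(\gamma_t)\,dt$.

\section{Main equations}\label{sec:eq}

In this section we show that the size of a clearing determines the solution of both models, and we find its distribution.

\subsection{Queueing model}
Start at level $0$ and let $\zeta$ be the first clearing epoch. Let $U=-Y_\zeta$ be the amount cleared, with $U=\infty$ if $\zeta=\infty$. From now on $M$ denotes a copy of the supremum that is independent of $U$, and
\[
F(w):=\PP(M-U\le w).
\]
Apply (F1), for bounded $f$ with compact support, at time $0$ and at time $\zeta$, and subtract. The expected occupation measure of $Y$ before $\zeta$ is seen to have density
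\begin{equation}\label{G}
G(w)=\frac{\PP(M>w)-\PP(M-U>w)}{m}=\frac{\PP(M-U\le w<M)}{m}.
\end{equation}
Integration gives $\E\zeta=\E U/m$. For $y>0$ we have $G(-y)=F(-y)/m$, and clearings at that level occur at rate $\omega(y)$. Therefore
\begin{equation}\label{Ulaw}
\PP(U\in dy)=\frac1m\,\omega(y)F(-y)\,dy,\qquad 0<y<\infty .
\end{equation}

Suppose that $\E U<\infty$. A clearing then occurs from any initial level. Indeed, from a positive level the process reaches $0$, and from $0$ it reaches any given negative level before $\zeta$ with positive probability. The level process is thus regenerative, with an absolutely continuous cycle length of finite mean. It converges in distribution to the law with density $G/\E\zeta$. By \eqref{G} this is the law of $M-U_e$, where $U_e$ is independent of $M$ and has density $\PP(U>y)/\E U$.

Suppose instead that $\E U=\infty$. The cycle length has infinite mean, whereas the expected time per cycle in a bounded interval is finite by (F1). The long-run fraction of time in any bounded interval is then zero, and there is no steady state.

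\subsection{Insurance model}
By \eqref{Ulaw} and (F1), for every real $x$,
\begin{equation}\label{Feq}
\begin{aligned}
1-F(x)&=\frac1m\int_0^\infty\PP(M>x+y)\,\omega(y)F(-y)\,dy\\
&=\E_x\int_0^\infty\omega(-C_t)F(C_t)\,dt .
\end{aligned}
\end{equation}
Put $\Lambda_t=\int_0^t\omega(-C_r)\,dr$. Use \eqref{Feq} at the point $C_t$, together with the Markov property and Tonelli's theorem, to get
\[
\E_x\int_0^\infty e^{-\Lambda_t}\big(1-F(C_t)\big)\,d\Lambda_t
=\E_x\int_0^\infty\big(1-e^{-\Lambda_r}\big)F(C_r)\,d\Lambda_r .
\]
Now add $\E_x\int_0^\infty e^{-\Lambda_t}F(C_t)\,d\Lambda_t$ to both sides. The left side becomes $u(x)$, and the right side becomes $1-F(x)$ by \eqref{Feq}. Hence $u=1-F$.

The surplus has no upward jumps, so from a deficit $x$ it passes through $0$. Consequently
\begin{equation}\label{hdef}
F(-x)=u_-(x)=u_-(0)\,h(x),\qquad
h(x):=\E\exp\Big(-\int_0^{\sigma_x}\omega(x+Y_t)\,dt\Big).
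\end{equation}
These quantities are positive, because $\Lambda_\infty<\infty$ almost surely, and $h$ is nonincreasing. Since $\PP(U=\infty)=F(-\infty)$, equation \eqref{Ulaw} gives the normalization
\begin{equation}\label{norm}
\frac1{u_-(0)}=h(\infty)+\frac1m\int_0^\infty\omega(y)h(y)\,dy .
\end{equation}
Moreover $u_-(0)\int_0^\infty h=\E(U-M)^+$. As $M$ is finite and independent of $U$, this is finite if and only if $\E U<\infty$.

\subsection{The function $h$}
By (F2) and the exponential formula for Poisson point processes,
\begin{equation}\label{kappa}
h(x)=\exp\Big(-\int_0^x\kappa(y)\,dy\Big),\qquad
\kappa(y)=\delta'(\infty)\,\omega(y)+\n\big(1-e^{-T\av{\omega(y+\gamma)}}\big).
\end{equation}
In the $M/G/1$ case, an excursion from level $y$ is a jump to $y+B$ followed by a passage back to $y$. Hence
\begin{equation}\label{takacs}
\kappa(y)=\omega(y)+\lambda\Big(1-\E\exp\Big(-\int_y^{y+B}\kappa(z)\,dz\Big)\Big),
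\end{equation}
a level-dependent form of the Kendall--Tak\'acs equation for the busy period. The right side of \eqref{takacs} maps every nonnegative measurable function to a function between $\omega$ and $\omega+\lambda$. On that set it is monotone, and it is a contraction in the supremum distance with constant $\lambda\E B=\rho$.

We have proved the following theorem. Its formulas \eqref{vform} and \eqref{uform} follow from \eqref{G}, \eqref{Ulaw}, \eqref{hdef} and \eqref{norm}.

\begin{theorem}\label{thm:exact}
Let $\omega$ be measurable and locally bounded.
\begin{enumerate}
\item[(a)] For all real $x$, $u(x)=\PP(M-U>x)$.
\item[(b)] The queue has a steady state if and only if $\int_0^\infty h<\infty$. In that case $V$ is distributed as $M-U_e$, and $v(w)=\big(\PP(M>w)-u(w)\big)/\E U$. Furthermore, with $I_k=\int_0^\infty y^k\omega(y)h(y)\,dy$ and $x>0$,
\begin{align}
v_-(x)&=\frac{m\,h(x)}{I_1},&
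v_+(x)&=\frac1{I_1}\int_0^\infty\PP(x<M\le x+y)\,\omega(y)h(y)\,dy,\label{vform}\\
u_-(x)&=\frac{m\,h(x)}{I_0},&
u_+(x)&=\frac1{I_0}\int_0^\infty\PP(M>x+y)\,\omega(y)h(y)\,dy.\label{uform}
\end{align}
\item[(c)] In the $M/G/1$ case, $\kappa=-(\log h)'$, in the version \eqref{kappa}, is the only nonnegative measurable solution of \eqref{takacs}. The iterates of \eqref{takacs} started from $\omega$ increase to $\kappa$, and the $k$th iterate is within $\lambda\rho^k$ of $\kappa$ at every level.
\end{enumerate}
\end{theorem}

\begin{example}[Constant rate]\label{ex:const}
If $\omega\equiv r>0$, then $h(x)=e^{-\delta(r)x}$ and $U$ is exponential with parameter $\delta(r)$. We recover the formulas of \cite{BEJ}:
\[
v_-(x)=\frac{m\,\delta(r)^2}{r}\,e^{-\delta(r)x},\qquad u_-(x)=\frac{m\,\delta(r)}{r}\,e^{-\delta(r)x}.
\]
For L\'evy input, the value of $u_-(0)$ is the occupation time formula of \cite{LRZ}.
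\end{example}

\begin{remark}
For a constant rate, part (a) is an identity of Albrecher and Ivanovs \cite{AI}. For a general rate, \eqref{Feq} is a convolution equation of the kind studied in \cite{LP,Vid}. The decomposition $M-U_e$ is a counterpart, with the opposite sign, of the one found by Kella and Whitt \cite{KW}. What Theorem~\ref{thm:exact} adds is that one variable $U$ solves both models. In particular, the steady-state density of the queue is proportional to the ruin probability minus the bankruptcy probability.
\end{remark}

\section{Analysis for $\omega(\cdot)$ monotone or of bounded variation}\label{sec:mono}

In this section $\omega$ is right-continuous. For monotone rates this is no restriction, since by (F1) a change of $\omega$ on a countable set affects neither model. We compare $h$ with the function $\hat h$ of \eqref{hhat}. By \eqref{delta} and \eqref{kappa},
\begin{equation}\label{Delta}
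\frac{h(x)}{\hat h(x)}=\exp\Big(-\int_0^x\Delta(y)\,dy\Big),\qquad
\Delta(y):=\n\big(e^{-T\omega(y)}-e^{-T\av{\omega(y+\gamma)}}\big).
\end{equation}
Our method is to integrate over the level $y$ first, for a fixed excursion, and only then to integrate with respect to $\n$. For $0\le p<q<\infty$ put
\[
\theta(p,q):=\frac{\delta(q)-\delta(p)}{(q-p)\,\delta'(p)},\qquad
\theta(p,\infty):=\frac{\delta'(\infty)}{\delta'(p)}=\lim_{q\to\infty}\theta(p,q).
\]

\subsection{Three excursion identities}
Take the constant rate $r>0$. An excursion that starts at depth $z$ spends time $T_z$ above level $0$. Example~\ref{ex:const} and the exponential formula therefore give
\[
\frac{m\,\delta(r)}{r}=u_-(0)=\exp\Big(-\int_0^\infty\n\big(1-e^{-rT_z}\big)\,dz\Big).
\]
Applying this to the Esscher transform in (F3), we obtain
\begin{equation}\label{I1}
\n\Big(e^{-pT}\int_0^\infty\big(1-e^{-rT_z}\big)\,dz\Big)=-\log\theta(p,p+r),\qquad p\ge0,\ r>0 .
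\end{equation}

Subtract from \eqref{I1} the same identity with $q\ge p$ in place of $p$, and let $r\to\infty$. The inner integral increases to $H$. Also $(\delta(q+r)-\delta(q))/(\delta(p+r)-\delta(p))\to1$, because $\delta$ is concave and unbounded. Hence
\begin{equation}\label{I2}
\n\big(H\,(e^{-pT}-e^{-qT})\big)=\log\frac{\delta'(p)}{\delta'(q)} .
\end{equation}

Next divide \eqref{I1} by $r$ and let $r\downarrow0$, with $p>0$. Since $\int_0^\infty T_z\,dz=T\av\gamma$, monotone convergence gives $\n(T\av\gamma e^{-pT})=-\delta''(p)/(2\delta'(p))$. Integration of this relation yields, for $0\le p\le q$,
\begin{equation}\label{I3}
\n\big(\av\gamma\,(e^{-pT}-e^{-qT})\big)=\frac12\log\frac{\delta'(p)}{\delta'(q)} .
\end{equation}
By monotone convergence, \eqref{I3} remains valid for $q=\infty$.

\subsection{Nondecreasing rates}
Let $\omega$ be nondecreasing, with $p\le\omega\le q<\infty$. Then $\Delta\ge0$. We claim that, for each excursion,
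\begin{equation}\label{key}
\int_0^\infty\big(e^{-T\omega(y)}-e^{-T\av{\omega(y+\gamma)}}\big)\,dy\le e^{-pT}\int_0^\infty\big(1-e^{-(q-p)T_z}\big)\,dz .
\end{equation}
This is a form of the subadditivity of concave distortion functionals (cf.\ \cite{Den}), and we prove it directly.

Assume first that $\omega$ is Lipschitz. Truncate the excursion at height $z$ and put
\[
g(y,z):=\int_0^T\omega(y+\gamma_t\wedge z)\,dt=T\omega(y)+\int_0^zT_w\,\omega'(y+w)\,dw .
\]
Then $g(y,0)=T\omega(y)$ and $g(y,H)=T\av{\omega(y+\gamma)}$. Moreover
\[
g(y,z)\ge(T-T_z)\,p+T_z\,\omega(y+z).
\]
Hence the integrand on the left of \eqref{key} equals
\[
\int_0^HT_z\,\omega'(y+z)\,e^{-g(y,z)}\,dz\le\int_0^He^{-(T-T_z)p}\;T_z\,\omega'(y+z)\,e^{-T_z\omega(y+z)}\,dz .
\]
The integral of $T_z\,\omega'(y+z)e^{-T_z\omega(y+z)}$ over $y>0$ is at most $e^{-T_zp}-e^{-T_zq}$, and \eqref{key} follows. A general $\omega$ is the pointwise limit of the nondecreasing Lipschitz functions $k\int_y^{y+1/k}\omega$, which take values in $[p,q]$. Fatou's lemma completes the proof of \eqref{key}.

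Integrating \eqref{key} with respect to $\n$ and using \eqref{I1}, we get
\begin{equation}\label{monobound}
\int_0^\infty\Delta(y)\,dy\le-\log\theta(p,q).
\end{equation}
Thus $h\ge\theta(p,q)\hat h$. For $q=\infty$, apply this to $\omega\wedge k$ and let $k\to\infty$.

To see that \eqref{monobound} cannot be improved, take the step rate $\omega=p+(q-p)1_{[b,\infty)}$. Then
\[
\int_0^\infty\Delta(y)\,dy=\n\Big(e^{-pT}\int_0^b\big(1-e^{-(q-p)T_z}\big)\,dz\Big),
\]
which increases to $-\log\theta(p,q)$ as $b\to\infty$. Letting $q\to\infty$ afterwards covers the case $q=\infty$.

\subsection{Concave rates}
Let $\omega$ be concave, and hence nondecreasing, with $p\le\omega\le q\le\infty$. Jensen's inequality gives $\av{\omega(y+\gamma)}\le\omega(y+\av\gamma)$. The left side of \eqref{key} is therefore at most
\[
\int_0^\infty\big(e^{-T\omega(y)}-e^{-T\omega(y+\av\gamma)}\big)\,dy\le\av\gamma\,\big(e^{-pT}-e^{-qT}\big).
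\]
By \eqref{I3},
\[
\int_0^\infty\Delta(y)\,dy\le\frac12\log\frac{\delta'(p)}{\delta'(q)} .
\]

For the converse, take $\omega(y)=\min(p+\varepsilon y,q)$. For small $\varepsilon$, the levels $y\le(q-p)/\varepsilon-H$ contribute
\[
\frac{1-e^{-\varepsilon T\av\gamma}}{\varepsilon T}\,\big(e^{-pT}-e^{-(q-\varepsilon H)T}\big)
\]
to the left side of \eqref{key}. This tends to $\av\gamma(e^{-pT}-e^{-qT})$ as $\varepsilon\downarrow0$. By Fatou's lemma, the bound is attained in the limit.

\subsection{Rates of bounded variation}
We now drop monotonicity, and assume that the total variation $\mathcal V$ of $y\mapsto\log\delta'(\omega(y))$ on $[0,\infty)$ is finite. Let $\mathcal V_T(y)$ be the variation of $e^{-T\omega}$ on $[0,y]$. By right-continuity, $\mathcal V_T(\infty)$ is the increasing limit, as $k\to\infty$, of the sums $\sum_j|e^{-T\omega(y_j)}-e^{-T\omega(y_{j+1})}|$ over the points $y_j=j2^{-k}\le k$. Applying \eqref{I2} to each term and using monotone convergence, we find
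\[
\n\big(H\,\mathcal V_T(\infty)\big)\le\mathcal V .
\]
The average $\av{\omega(y+\gamma)}$ lies between the infimum and the supremum of $\omega$ on $[y,y+H]$. Hence
\[
\big|e^{-T\omega(y)}-e^{-T\av{\omega(y+\gamma)}}\big|\le\mathcal V_T(y+H)-\mathcal V_T(y).
\]
The integral of the right side over $y>0$ is at most $H\,\mathcal V_T(\infty)$. It follows that $\int_0^\infty|\Delta|\le\mathcal V$.

\subsection{Results}
In view of \eqref{Delta}, we have established our main theorem.

\begin{theorem}\label{thm:main}
Let $Y$ be as in Section~\ref{sec:model}, let $\omega$ be right-continuous and locally bounded, and let $0\le p<q\le\infty$.
\begin{enumerate}
\item[(a)] If $\omega$ is nondecreasing and $p\le\omega\le q$, then $h/\hat h$ is nonincreasing and
\[
\theta(p,q)\,\hat h(x)\le h(x)\le\hat h(x),\qquad x\ge0 .
\]
\item[(b)] If $\omega$ is moreover concave, then $\theta(p,q)$ may be replaced by $\sqrt{\delta'(q)/\delta'(p)}$.
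\item[(c)] For every $Y$, $p$ and $q$, the constants in {\rm(a)} and {\rm(b)} are the largest that are valid for the respective classes of rates.
\item[(d)] If $\log\delta'(\omega(\cdot))$ has finite total variation $\mathcal V$, then $e^{-\mathcal V}\le h/\hat h\le e^{\mathcal V}$, and $h(x)/\hat h(x)$ converges as $x\to\infty$. In particular, the queue has a steady state if and only if $\int_0^\infty\hat h<\infty$.
\end{enumerate}
\end{theorem}

In the $M/G/1$ case, $\delta'$ takes its values in $[1,1/(1-\rho)]$. So $\theta(0,\infty)=1-\rho$, and $\mathcal V$ is finite for every rate with finitely many monotone pieces. Combining Theorems~\ref{thm:exact} and~\ref{thm:main}, we obtain the following.

\begin{corollary}\label{cor:mg1}
Consider the $M/G/1$ case.
\begin{enumerate}
\item[(a)] Let $\omega$ be nondecreasing and not identically zero. Then $(1-\rho)\hat h\le h\le\hat h$, and the queue has a steady state. Let $f$ be any of $v_-,v_+,u_-,u_+$, and let $\hat f$ be obtained by replacing $h$ by $\hat h$ throughout \eqref{vform} and \eqref{uform}, including in $I_0$ and $I_1$. Then
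\[
(1-\rho)\,\hat f(x)\le f(x)\le\frac{\hat f(x)}{1-\rho},\qquad x>0 .
\]
For concave $\omega$, the same holds with $\sqrt{1-\rho}$ in place of $1-\rho$.
\item[(b)] Let $\omega$ have finitely many monotone pieces. Then, as $x\to\infty$,
\[
u_-(x)\sim C\exp\Big(-\int_0^x\delta(\omega(y))\,dy\Big)
\]
for some $C\in(0,\infty)$. The same holds for $v_-$, with another constant, if the steady state exists.
\end{enumerate}
\end{corollary}

\begin{example}[Power rates]
In the $M/G/1$ case, $\delta(q)=q+\lambda-\lambda\beta(\delta(q))$. For $\omega(x)=ax^\alpha$ with $a,\alpha>0$ we therefore have
\[
v_-(x)\sim C\exp\Big(-\frac{ax^{\alpha+1}}{\alpha+1}-\lambda x+\lambda\int_0^x\beta\big(\delta(ay^\alpha)\big)\,dy\Big).
\]
\end{example}

\begin{example}[A threshold for stability]
Let $\omega(x)=a/(1+x)$. We have $\delta(q)\le q/m$, and $\delta(q)\sim q/m$ as $q\downarrow0$. By Theorem~\ref{thm:main}(d), a steady state exists if and only if $a>m$. So a rate that is positive everywhere need not make the queue stable.
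\end{example}

If $Y$ has unbounded variation, then $\delta'(\infty)=0$, and the lower bounds of Theorem~\ref{thm:main} degenerate for unbounded rates. In that case a prefactor appears. The next result is proved in the appendix. For Brownian input it is the classical Liouville--Green approximation \cite{Olv}.

\begin{theorem}\label{thm:LG}
Let $Y$ be as in Section~\ref{sec:model}, and let $\omega$ be nondecreasing and unbounded. Suppose that there are a constant $L\ge0$ and a measurable function $D$ such that
\[
\omega(y+z)-\omega(y)\le D(y)\,z\,e^{Lz}\qquad\text{for all } z\ge0\text{ and all large }y,
\]
with $D(y)\omega(y)^{-3/2}\to0$ and $\int^\infty D(y)^2\omega(y)^{-5/2}\,dy<\infty$. Then, for some $C\in(0,\infty)$,
\[
h(x)\sim C\sqrt{\delta'(\omega(x))}\,\exp\Big(-\int_0^x\delta(\omega(y))\,dy\Big),\qquad x\to\infty .
\]
\end{theorem}

The hypotheses hold for $\omega(x)=ax^\alpha$ and for $\omega(x)=ae^{\alpha x}$, for all $a,\alpha>0$.

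\section{Analysis for $\omega(\cdot)$ fractional-linear}\label{sec:frac}

In this section we consider the $M/G/1$ case, with an arbitrary distribution of $B$, and the rates
\begin{equation}\label{moeb}
\omega(x)=\frac{b+ax}{1+cx},\qquad b,c\ge0,\quad a>bc .
\end{equation}
They increase from $b$ to $q:=a/c\le\infty$. The linear rate of \cite{BEJ} is the case $b=c=0$, and their constant rate is the limit $a\downarrow bc$. We use Laplace's classical method of contour integrals. Formulas of this type are known for a linear rate with Brownian \cite{GSY} or stable \cite{Pro} input. For decreasing rates of the form $q+k/x$ they are known from the theory of branching processes \cite{DFM}.

\subsection{The kernel}
Put $s^*=\delta(q)$, with $s^*=\infty$ if $c=0$. For $c>0$, the map $s\mapsto q+\lambda-\lambda\beta(s)$ is a contraction of the closed right half plane, so $s^*$ is the only root of $\psi(s)=q$ there. Hence $a-c\psi$ has no zeros on the simply connected set $\{\Rea s\ge0\}\setminus[s^*,\infty)$. On that set define
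\begin{equation}\label{K}
K(s):=\frac1{a-c\psi(s)}\exp\Big(\int_0^s\frac{\psi(z)-b}{a-c\psi(z)}\,dz\Big).
\end{equation}
This function is continuous, is analytic in the interior, and satisfies
\begin{equation}\label{Kode}
\big((a-c\psi)K\big)'=(\psi-b)K .
\end{equation}

We have $|\psi(s)-s|\le2\lambda$. If $c=0$, this gives
\[
K(s)=a^{-1}\exp\big(s^2/(2a)+O(|s|)\big).
\]
If $c>0$, the integrand in \eqref{K} equals $-1/c-\eta/(\psi(z)-q)$, where $\eta=(q-b)/c>0$. Since $1/(\psi(z)-q)=1/z+O(|z|^{-2})$, we get
\[
K(s)=O\big(|s|^{-1-\eta}e^{-\Rea s/c}\big),\qquad |s|\to\infty .
\]
In both cases $K$ has the following properties.
\begin{enumerate}
\item[(K1)] For some $\eta>0$, $K(s)=O(|s|^{-1-\eta})$ in the sectors $\pi/3\le|\arg s|\le\pi/2$ and in each strip $0\le\Rea s\le s_0<s^*$.
\item[(K2)] $K$ decays exponentially on the rays $\arg s=\pm\pi/3$.
\item[(K3)] $K(s)\to\infty$ as $s\uparrow s^*$ along the real axis.
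\end{enumerate}

\subsection{Identification of $h$}
By (K1), the function
\begin{equation}\label{A}
A(x):=\frac1{2\pi}\int_{-\infty}^\infty e^{-i\xi x}K(i\xi)\,d\xi
\end{equation}
is bounded and continuous on $\mathbb R$. Let $\Gamma$ be the union of the two rays in (K2), oriented upwards. For $x\ge0$, Cauchy's theorem and (K1) give
\[
A(x)=\frac1{2\pi i}\int_\Gamma e^{-sx}K(s)\,ds .
\]
By (K2), $A$ has a bounded continuous derivative on $[0,\infty)$, and the generator of $Y$ may be applied under the integral sign:
\[
\mathcal LA(x):=-A'(x)+\lambda\E\big[A(x+B)-A(x)\big]=\frac1{2\pi i}\int_\Gamma e^{-sx}\psi(s)K(s)\,ds .
\]
Multiply \eqref{Kode} by $e^{-sx}$ and integrate by parts along $\Gamma$. The result is $x(aA-c\mathcal LA)=\mathcal LA-bA$, that is, $\mathcal LA=\omega A$ on $[0,\infty)$. Therefore the process
\[
A(x+Y_t)\exp\Big(-\int_0^t\omega(x+Y_r)\,dr\Big),
\]
stopped at $\sigma_x$, is a bounded martingale. Letting $t\to\infty$, we obtain $A(x)=A(0)h(x)$ for $x\ge0$.

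It remains to exclude $A(0)=0$. In that case $A$ would vanish on $[0,\infty)$. Fix $0<s_0<s^*$. By (K1) the contour in \eqref{A} can be moved to $\Rea s=s_0$, for every real $x$. So $e^{s_0x}A(x)$, which would be integrable, is the Fourier transform of $K(s_0+i\xi)/(2\pi)$. Fourier inversion would give
\[
|K(s_0)|=\Big|\int_{-\infty}^0e^{s_0x}A(x)\,dx\Big|\le\frac{\sup|A|}{s_0},
\]
which contradicts (K3). We have proved the following.

\begin{theorem}\label{thm:closed}
In the $M/G/1$ case with the rate \eqref{moeb}, $h(x)=A(x)/A(0)$ for $x\geq0$, where $A$ is given by \eqref{K} and \eqref{A}. The functions $v_\pm$ and $u_\pm$ are then given by \eqref{vform} and \eqref{uform}. In particular, for $\omega(x)=ax$, both $v_-(x)$ and $u_-(x)$ are constant multiples of
\begin{equation}\label{linear}
\int_{-\infty}^\infty\exp\Big(-\frac{\xi^2}{2a}-i\xi\Big(x+\frac\lambda a\Big)+\frac\lambda a\int_0^{i\xi}\beta(z)\,dz\Big)\,d\xi .
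\end{equation}
\end{theorem}

\begin{example}[Hyperexponential service requirements]
If $\beta(s)=\sum_jp_j\mu_j/(\mu_j+s)$, the last term in the exponent of \eqref{linear} contributes the factor $\prod_j(1+i\xi/\mu_j)^{\lambda p_j\mu_j/a}$. For a single phase with $k=\lambda\mu/a$ an integer, \eqref{linear} is proportional to
\[
\Big(\mu-\frac d{dx}\Big)^ke^{-ax^2/2-\lambda x}
=a^{k/2}e^{-ax^2/2-\lambda x}\,\mathrm{He}_k\Big(\sqrt a\,x+\frac{\lambda+\mu}{\sqrt a}\Big),
\]
with $\mathrm{He}_k$ the monic Hermite polynomial. This is the solution found in \cite{BEJ}.

For $\lambda=1$ and $\mu=a=2$ we get $h(x)=(1+\frac23x)e^{-x^2-x}$, while $\hat h(x)\sim xe^{-x^2-x-1/4}$. So $h/\hat h$ decreases from $1$ to $\frac23e^{1/4}\approx0.856$. The lower bound of Corollary~\ref{cor:mg1} is $\sqrt{1/2}\approx0.707$.
\end{example}

\section{Duality}\label{sec:dual}

We return to general L\'evy input and take up the question of duality raised in \cite{BEJ}.

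\subsection{Total clearing}
Suppose that the queue has a steady state. By Theorem~\ref{thm:exact}, $\PP(V>x)=u(x)$ for all real $x$ if and only if $M-U_e$ and $M-U$ have the same law. The characteristic function of $M$ has no zeros, by (F1). The condition therefore says that $U_e$ and $U$ have the same law, that is, that $U$ is exponential.

This is so for a constant rate. Conversely, let $U$ be exponential with parameter $\nu$. Then $F(-y)=e^{-\nu y}m\nu/\psi(\nu)$ for $y>0$, and \eqref{Ulaw} gives $\omega=\psi(\nu)$ almost everywhere.

\subsection{Partial clearing}
Let $\omega$ be nondecreasing and right-continuous. We keep the clearing rate, but remove only part of the stock. Let $d\omega$ be the Stieltjes measure of $\omega$ on $[0,\infty)$, including an atom $\omega(0)$ at $0$. Independently of $Y$, let $(t_i,\ell_i)$ be the points of a Poisson process with intensity $dt\times d\omega(\ell)$. At time $t_i$, any inventory in excess of $\ell_i$ is removed.

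An inventory $y$ is thus reduced at rate $\omega(y-)$, to a level with distribution $d\omega(\ell)/\omega(y-)$ on $[0,y)$. For a constant rate this is the original queue. For $\omega(y)=ay$, a uniformly distributed fraction of the stock is removed.

Let $Z_t$ be the level of this system, with $Z_0=z$. Since $Z_t\ge z+Y_t$, only finitely many points have an effect in a finite time, and
\[
Z_t=\max\Big\{z+Y_t,\ \sup_{t_i\le t}\,\big(Y_t-Y_{t_i}-\ell_i\big)\Big\}.
\]
Reversing time on $[0,t]$, we see that $Z_t$ has the same law as
\[
\max\Big\{z+Y_t,\ \sup_{t_i\le t}\,\big(Y_{t_i}-\ell_i\big)\Big\}.
\]
This is at most $x$ if and only if $x-Y_t\ge z$ and no point with $t_i\le t$ has $\ell_i<Y_{t_i}-x$. Given $Y$, the latter event has probability $\exp(-\int_0^t\omega((Y_r-x)-)\,dr)$. By (F1), the left limit may be dropped. Hence $\PP(Z_t\le x)=\PP_x(\tau>t,\,C_t\ge z)$.

As $t\to\infty$ we have $C_t\to\infty$, so this probability tends to $1-u(x)=\PP(M-U\le x)$. If $\omega$ is not identically zero, then $h(\infty)\le\hat h(\infty)=0$ and $U$ is finite. We summarize.

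\begin{theorem}\label{thm:dual}
\begin{enumerate}
\item[(a)] Suppose that the queue with total clearing has a steady state. Then $\PP(V>x)=u(x)$ for all real $x$ if and only if $\omega$ is constant almost everywhere.
\item[(b)] Let $\omega$ be nondecreasing, right-continuous and not identically zero. The queue with partial clearing satisfies
\[
\PP(Z_t\le x\mid Z_0=z)=\PP_x(\tau>t,\ C_t\ge z),\qquad x,z\in\mathbb R,\ t\ge0 .
\]
Its steady-state level is distributed as $M-U$, and exceeds $x$ with probability $u(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is duality in the sense of Siegmund \cite{Sie}. The time reversal in its proof is the one used for monotone recursions by Asmussen and Sigman \cite{AS}.
\end{remark}

\section{Appendix: Proof of Theorem \ref{thm:LG}}

Below, $C$ denotes constants that depend only on $Y$. Since $\psi(s)=O(s^2)$, we have $\delta(q)\ge\sqrt q/C$ for large $q$.

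\subsection{A moment bound}
Let $f\ge0$ and $q>0$. By the Markov property under $\n$,
\[
\n\Big(e^{-qT}\int_0^Tf(\gamma_t)\,dt\Big)=\n\Big(\int_0^Te^{-qt}e^{-\delta(q)\gamma_t}f(\gamma_t)\,dt\Big).
\]
By \eqref{delta}, $\n(\int_0^Te^{-qt}\,dt)\le\delta(q)/q$. Hence
\begin{equation}\label{mom}
\n\Big(e^{-qT}\int_0^Tf(\gamma_t)\,dt\Big)\le\frac{\delta(q)}q\,\sup_{z\ge0}f(z)e^{-\delta(q)z}.
\end{equation}

Fix $x_0$ so large that, for $y\ge x_0$, the hypothesis on $\omega$ holds, $\omega(y)\ge1$ and $\delta(\omega(y)/2)\ge4L$. Write $\Delta=\Delta_1+\Delta_2$, where
\[
\Delta_1(y)=\n\big(\av{e^{-T\omega(y)}-e^{-T\omega(y+\gamma)}}\big),\qquad
\Delta_2(y)=\n\big(\av{e^{-T\omega(y+\gamma)}}-e^{-T\av{\omega(y+\gamma)}}\big).
\]
Both terms are nonnegative, the first by monotonicity and the second by Jensen's inequality.

\subsection{The term $\Delta_1$}
For $x\ge x_0$ put $q=\omega(x)$ and
\[
\varepsilon(x):=\n\Big(\Big\langle\int_0^\gamma\big(e^{-Tq}-e^{-T\omega(x+z)}\big)\,dz\Big\rangle\Big).
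\]
Using $1-e^{-w}\le w$ and then \eqref{mom}, we find
\[
0\le\varepsilon(x)\le\n\Big(e^{-qT}\int_0^T\gamma_t\big(\omega(x+\gamma_t)-q\big)\,dt\Big)\le\frac{C\,D(x)}{q\,\delta(q)}\le\frac{C\,D(x)}{\omega(x)^{3/2}} .
\]
So $\varepsilon(x)$ is finite and tends to $0$. By Tonelli's theorem and \eqref{I3},
\begin{align*}
\int_{x_0}^x\Delta_1(y)\,dy&=\n\Big(\Big\langle\int_0^\gamma\big(e^{-T\omega(x_0+z)}-e^{-T\omega(x+z)}\big)\,dz\Big\rangle\Big)\\
&=\frac12\log\frac{\delta'(\omega(x_0))}{\delta'(\omega(x))}-\varepsilon(x_0)+\varepsilon(x).
\end{align*}

\subsection{The term $\Delta_2$}
For $y\ge x_0$ put $q=\omega(y)$ and $w_t=T(\omega(y+\gamma_t)-q)\ge0$. The inequalities $1-w\le e^{-w}\le1-w+w^2/2$ give
\[
\av{e^{-w}}-e^{-\av w}\le\tfrac12\av{w^2}.
\]
Since $\frac12Te^{-qT/2}\le1/q$, it follows from \eqref{mom}, with $q/2$ in place of $q$, that
\[
\Delta_2(y)\le\frac1q\,\n\Big(e^{-qT/2}\int_0^T\big(\omega(y+\gamma_t)-q\big)^2\,dt\Big)
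\le\frac{C\,D(y)^2}{q^2\,\delta(q/2)}\le\frac{C\,D(y)^2}{\omega(y)^{5/2}} .
\]
Hence $\int_{x_0}^\infty\Delta_2<\infty$.

Combining the two terms, we see that $\int_0^x\Delta+\frac12\log\delta'(\omega(x))$ has a finite limit as $x\to\infty$. By \eqref{Delta}, this proves Theorem~\ref{thm:LG}. \qed

\end{document}
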